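# A Hille theorem for nonlinear semigroups in q-uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

The semigroup generated by a subdifferential in a Hilbert space has a smoothing effect: its orbits enter the domain at once, with speed $O(1/t)$ as $t\to0$. For linear contraction semigroups this behavior is characterized by Hille's resolvent estimate on the imaginary axis. We give a characterization of the same kind for nonlinear $m$-accretive operators in Banach spaces whose modulus of convexity is of power type. These include all $L^p$ spaces with $1<p<\infty$.

The starting point is the inequality $\|x-(I+tA)^{-1}x\|\le C\|x-S(t)x\|$. Brezis [7, (13)] states it for subdifferentials and observes that it fails for a rotation. We show that, when all estimates are required uniformly for the operators $A-g$ with $g$ constant, this inequality is *equivalent* to the smoothing effect, and approximate rotations are the only obstruction to either.

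In §I we state this result. We also state that, for these operators and spaces, a Hölder continuous forcing term produces strong solutions.

In §II we give the proofs, distinguishing what holds in every Banach space, in uniformly convex spaces, and under the power type assumption.

In §III we deduce nonlinear versions of Stein's interpolation theorem and of the Neuberger–Kato criterion, a smoothing theorem for certain finite dimensional norms, and a compactness criterion.

## §I. The smoothing effect and the absence of rotations

Let $X$ be a real Banach space and let $A\subset X\times X$ be $m$-accretive. For $g\in X$, let $J^g_\lambda x=(I+\lambda A)^{-1}(x+\lambda g)$ be the resolvent of $A-g$, and let $S^g(t)$ be the corresponding semigroup on $\overline{D(A)}$. We omit the superscript when $g=0$. An *orbit* of $S^g$ is a mild solution of $u'+Au\ni g$ on some interval.

The modulus of convexity of $X$ is
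$$m_X(\varepsilon)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\}.$$
We call $X$ *$q$-uniformly convex* if $m_X(\varepsilon)\ge c\varepsilon^q$ for some $c>0$ and some finite $q$. For $L^p$, $1<p<\infty$, one can take $q=\max(p,2)$.

Consider the following properties. In each of them $x\in\overline{D(A)}$ and $t,\lambda>0$ are arbitrary, and the constants are independent of all the variables.

**(H)** For every $g\in X$ and every ellipse $\xi(\theta)=c+a\cos\theta+b\sin\theta$ with $a,b,c\in X$,
$$\max_\theta\|\xi'\|\le M\max_\theta\|\xi-J^g_\lambda(\xi-\xi')\|.$$

**(B)** For every $g\in X$,
$$\|x-J^g_tx\|\le C\|x-S^g(t)x\|.$$

**(E)** There is $\alpha\in(0,1]$ such that, for every $(x_0,g)\in A$ and $0<h\le t$,
$$\|S^g(t+h)x-S^g(t)x\|\le C(h/t)^\alpha\|x-x_0\|.$$

**(S)** For every $g\in X$ we have $S^g(t)x\in D(A)$ and
$$\operatorname{dist}\big(g,AS^g(t)x\big)\le\frac Ct\|x-J^g_tx\|.$$

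**Theorem 1.** *If $X$ is $q$-uniformly convex, then* (H), (B), (E) *and* (S) *are equivalent. More precisely:*

(i) *in every Banach space,* (S) ⇒ (E) ⇒ (B) ⇒ (H);

(ii) *if $X$ is uniformly convex,* (H) *implies* (E) *with every $\alpha<1$;*

(iii) *if $X$ is $q$-uniformly convex,* (B) *implies* (S).

*In each implication the new constant depends only on the old constant, on $\alpha$ and on $X$.*

**Theorem 2.** *Suppose $X$ is $q$-uniformly convex and $A$ satisfies* (H). *Let $f\in L^1(0,T;X)$ satisfy*
$$\int_0^{T-h}\|f(t+h)-f(t)\|\,dt=O(h^s)$$
*for some $s>0$. Then every mild solution of $u'+Au\ni f$ belongs to $W^{1,1}_{\rm loc}(0,T;X)$ and satisfies the inclusion almost everywhere.*

**Remarks.**

1) The right side of (H) vanishes exactly when the harmonic motion $t\mapsto\xi(t/\lambda)$ solves $u'+Au\ni g$. Thus (H) says that no such motion comes close to being a solution.

Suppose $A$ is linear and densely defined. Then (H) means that the complexified operators $I-(1-i)J_\lambda=(\lambda A+i)J_\lambda$ are bounded below uniformly in $\lambda$. Equivalently, $|\omega|\,\|z\|\le M'\|(A+i\omega)z\|$ for all real $\omega$. This is Hille's condition for a bounded analytic semigroup (see [15, §2.5]).

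2) For $(x_0,y_0)\in A$ we have $\|x-J_tx\|\le2\|x-x_0\|+t\|y_0\|$. Hence (S) contains the familiar estimate
$$\operatorname{dist}(0,AS(t)x)\le C\big(\|y_0\|+\|x-x_0\|/t\big).$$
This is due to Brezis [5] for subdifferentials in Hilbert space. In Banach spaces the classical sufficient condition for a $1/t$ bound is the homogeneity condition of Bénilan–Crandall [2]. Regularizing semigroups are also used as the nonlinear substitute for analytic semigroups in the interpolation theory of [9].

For a general $m$-accretive operator in a reflexive space, the standard theorem on strong solutions requires $u(0)\in D(A)$ and $f$ of bounded variation. For subdifferentials in Hilbert space $f\in L^2$ suffices [5].

3) The uniformity in $g$ is essential. Consider the left translations on the cone of nonincreasing functions in $L^2(0,\infty)$. By Kōmura's theorem (see [6]) they are generated by a maximal monotone operator. Since $\|x-S(t)x\|$ increases with $t$, inequality (4) below gives (B) for $g=0$. Yet the orbit of the indicator function of $[0,1]$ is nowhere differentiable on $(0,1)$.

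4) Property (H) does not imply the others in every Banach space. Take $X=\mathbb R^2\times L^1(\mathbb R)\times L^1(\mathbb R)$ with the maximum of the three norms, the first being Euclidean. Put $\chi(r)=1_{(-\infty,r)}-1_{(-\infty,0)}$, so that $\|\chi(r)-\chi(r')\|_1=|r-r'|$. With $R$ the rotation by $\pi/2$, define
$$A\big(x,\chi(x_1),\chi(x_2)\big)=\{Rx\}\times L^1\times L^1\qquad(x\in\mathbb R^2).$$
The resolvents are everywhere defined contractions. All orbits are $2\pi$-periodic, so (B) fails.

Now let $\xi$ be an ellipse lying within distance $e$ of $D(A)$, and let $c+r\cos(\theta-\theta_0)$ be one of its two scalar coordinates. The alternating sum of the four points $\xi(\theta_0+k\pi/2)$ vanishes, whereas
$$\|\chi(c+r)+\chi(c-r)-2\chi(c)\|_1=2r.$$
Hence $r\le4e$. The whole ellipse therefore has diameter at most $Ce$, and (H) holds.

We do not know whether (B) implies (S) without the power type assumption.

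## §II. Proofs of Theorems 1 and 2

We use the following standard facts (see [1], [10]). Put $[x,y]=\lim_{\mu\downarrow0}\mu^{-1}(\|x+\mu y\|-\|x\|)$. If $u,v$ are mild solutions with forcing terms $f,\hat f$, then
$$\|u(t)-v(t)\|\le\|u(s)-v(s)\|+\int_s^t[u-v,f-\hat f]\,d\tau\qquad(s\le t).\tag{1}$$
In particular $\|u(t+h)-u(t)\|$ is nonincreasing in $t$ along an orbit. The operator $A$ is closed, and a mild solution of class $W^{1,1}$ satisfies the inclusion almost everywhere. For $(x,y)\in A$,
$$\|S(t)x-J^n_{t/n}x\|\le2tn^{-1/2}\|y\|.\tag{2}$$

We also use the estimates of [7, §II.2], valid in every Banach space. For $x\in\overline{D(A)}$,
$$\|x-J_\lambda x\|\le\Big(1+\frac\lambda t\Big)\frac2t\int_0^t\|x-S(\tau)x\|\,d\tau,\tag{3}$$
and, with $\omega(t,x)=\max_{s\le t}\|x-S(s)x\|$,
$$\tfrac13\,\omega(t,x)\le\|x-J_tx\|\le4\,\omega(t,x).\tag{4}$$
Thus (B) is equivalent to the existence of $K$ such that
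$$\max_{s\le t}\|x-S^g(s)x\|\le K\|x-S^g(t)x\|\qquad\text{for all }x,\ t,\ g.\tag{5}$$

A *rescaling* of $A$ is an operator $x\mapsto\frac\tau r\big(A(c+rx)-g\big)$ with $\tau,r>0$ and $c,g\in X$. Rescaling preserves each of the four properties, with the same constants.

Clearly (S) implies (E) with $\alpha=1$, because $\|x-J^g_tx\|\le2\|x-x_0\|$ when $(x_0,g)\in A$. Four implications remain:

- Part A: (E) ⇒ (B).
- Part B: (B) ⇒ (H).
- Part C: (H) ⇒ (E).
- Part D: (B) ⇒ (S).

### II.1 General Banach spaces

**Part A.** By rescaling it suffices to prove (5) for $g=0$ and $t=1$. Let $e=\|x-S(1)x\|$ and $\omega=\omega(1,x)$. For every positive integer $N$ we have $\|x-S(N)x\|\le Ne$ and $\omega(N,x)\le Ne+\omega$.

Put $x_0=J_Nx$ and $y_0=(x-x_0)/N\in Ax_0$. By (4), $\|x-x_0\|\le4(Ne+\omega)$. We compare $S$ with $S^{y_0}$ by (1) and apply (E). For $s\le1$ and every positive integer $n$ this gives
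$$\|x-S(s)x\|\le2ne+\|S(n+s)x-S(n)x\|\le2ne+\Big(\frac{2n+1}N+\frac C{n^\alpha}\Big)\|x-x_0\|.$$
Choose $n$, and then $N$, so that the factor in parentheses is at most $1/8$. We obtain $\omega\le(4n+N)e$. ∎

**Part B.** After rescaling and shifting $\theta$ we may assume $c=g=0$, $\lambda=1$ and $\|\xi(0)\|=\max\|\xi\|=\max\|\xi'\|=1$. Put
$$x(\theta)=J_1(\xi-\xi'),\qquad y(\theta)=\xi-\xi'-x(\theta)\in Ax(\theta),\qquad e=\max_\theta\|\xi-x\|.$$
Then $\|y+\xi'\|\le e$. We must bound $e$ from below, so assume $e\le1$.

For $\tau>0$ we have $x(\theta)=J_\tau(x(\theta)+\tau y(\theta))$, and therefore
$$\|x(\theta)-J_\tau x(\theta-\tau)\|\le(2+\tau)e+\tau^2/2.$$
Apply this $n$ times with $\tau=t/n$, where $t\le2\pi$, and use (2). The total error is at most $C(ne+n^{-1/2})$. Optimizing in $n$ gives
$$\|S(t)x(\theta)-\xi(\theta+t)\|\le Ce^{1/3}\qquad(0\le t\le2\pi),\tag{6}$$
with an absolute constant $C$. So far we have not used (B).

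Since $\xi(2\pi)=\xi(0)$ and $\|\xi(\pi)-\xi(0)\|=2$, inequalities (5) and (6) give $2\le C'(K+1)e^{1/3}$. ∎

### II.2 Uniformly convex spaces

From now on $X$ is uniformly convex.

**Lemma 1.** *Let $p,d\in[0,1]$, and suppose that $\|z-x\|\le pd$, $\|z-y\|\le(1-p)d$ and $\|x-y\|\ge d-\delta$. Then $\varepsilon=\|z-(1-p)x-py\|$ satisfies $\varepsilon\,m_X(\varepsilon)\le\delta$.*

**Proof.** We may assume $d>0$ and $0<p\le\frac12$. The vectors $e_1=(z-x)/(pd)$ and $e_2=(y-z)/((1-p)d)$ lie in the unit ball, and
$$d-\delta\le d\,\|pe_1+(1-p)e_2\|\le d-2pd\,m_X(\|e_1-e_2\|).$$
Finally, $\varepsilon=p(1-p)d\,\|e_1-e_2\|$ is at most $2pd$ and at most $\|e_1-e_2\|$. ∎

Applying Lemma 1 to the images under $J_\lambda$ of three points of a segment, and letting $\lambda\to0$, one recovers the known fact that $\overline{D(A)}$ is convex.

The next lemma is a superposition principle for orbits whose mutual distances hardly decrease. For constant coefficients it goes back to Bruck [8]. We need coefficients that depend on time.

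**Lemma 2.** *Let $u_1,\dots,u_N$ be orbits of $S$ on $[0,1]$ such that, for all $k,l$,*
$$\|u_k(0)-u_l(0)\|\le D,\qquad\|u_k(0)-u_l(0)\|-\|u_k(1)-u_l(1)\|\le\delta.$$

(a) *If $\delta=0$, every convex combination of the $u_k$ with constant coefficients is an orbit.*

(b) *Suppose $X$ is $q$-uniformly convex. Let $p(t)$ be a $C^1$ family of probability vectors with $\sum|p_k'|\le P$. Put $U=\sum p_ku_k$ and $F=\sum p_k'u_k$. Then the mild solution of $w'+Aw\ni F$, $w(0)=U(0)$, satisfies*
$$\max_{[0,1]}\|w-U\|\le CD^{1-\gamma}\delta^\gamma,$$
*where $C$ and $\gamma\in(0,1)$ depend only on $N$, $P$ and $X$.*

**Proof.** We may assume $D=1$ and $\delta\le1$. We first study an auxiliary equation. Let $\mu\ge0$, and let $\sigma(t)$ and $p(t)$ be continuous families of probability vectors with $p'=\mu(\sigma-p)$. Let $v$ be the mild solution of
$$v'+Av\ni\mu\Big(\sum\sigma_ku_k-v\Big),\qquad v(0)=\sum p_k(0)u_k(0).\tag{7}$$
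We construct by induction bounds $\varepsilon_N$ for $\|v-\sum p_ku_k\|$ that are independent of $\mu$, $\sigma$ and $p$. Clearly we can take $\varepsilon_1=0$.

Let $v^-$ solve (7) with $u_N$ replaced by $u_{N-1}$, and let $v^+$ solve (7) with $u_{N-1}$ replaced by $u_N$. Put $d=\|u_N(0)-u_{N-1}(0)\|$. Since $[x,y-\mu x]\le\|y\|-\mu\|x\|$, inequality (1) gives
$$\|v-v^-\|(t)\le d\Big(e^{-\mu t}p_N(0)+\int_0^t\mu e^{-\mu(t-s)}\sigma_N(s)\,ds\Big)=d\,p_N(t).$$
Likewise $\|v-v^+\|\le d\,p_{N-1}$. By the induction hypothesis,
$$\|v^+-v^-\|\ge d\,(p_{N-1}+p_N)-\delta-2\varepsilon_{N-1}.$$
Lemma 1 now bounds the distance from $v$ to $(p_{N-1}v^-+p_Nv^+)/(p_{N-1}+p_N)$. This last point is within $\varepsilon_{N-1}$ of $\sum p_ku_k$. (If $p_{N-1}+p_N=0$, then $v=v^\pm$.)

If $\delta=0$ we obtain $\varepsilon_N=0$, and the case $\mu=0$ is (a). In the $q$-uniformly convex case we obtain
$$\varepsilon_N\le\varepsilon_{N-1}+C(\delta+2\varepsilon_{N-1})^{1/(q+1)},$$
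so that $\varepsilon_N\le C\delta^{2\gamma}$ with $2\gamma=(q+1)^{1-N}$.

Now let $p$ be as in (b). For $0<\kappa\le1$ put
$$\tilde p_k=(1-\kappa)p_k+\kappa/N,\qquad\mu=N(P+1)/\kappa,\qquad\sigma=\tilde p+\tilde p'/\mu.$$
Then $\sigma(t)$ is a probability vector. Let $v$ solve (7) with these data, and put $\tilde U=\sum\tilde p_ku_k$. The right side of (7) equals $(1-\kappa)F+\mu(\tilde U-v)$. We have $\|F\|\le P$, $\|\tilde U-U\|\le\kappa$ and $\|v-\tilde U\|\le\varepsilon_N$. Comparing $v$ with $w$ by (1) gives
$$\|w-U\|\le C(\kappa+\delta^{2\gamma}/\kappa).$$
Take $\kappa=\delta^\gamma$, or let $\kappa\to0$ if $\delta=0$. ∎

**Part C.** We use a blow-up argument, in the manner of [17]. Fix $\alpha<1$ and $M\ge1$. Suppose that no constant in (E) works for all operators on $X$ satisfying (H) with constant $M$. For a curve $u$ we write $d_h(t)=\|u(t+h)-u(t)\|$.

*Step 1: choice of scale.* By density of $D(A)$ and rescaling, we find such operators and Lipschitz orbits $u_n$ with $\|u_n\|\le1$ for which the finite numbers
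$$Q_n=\sup_{0<t\le1,\ h>0}(t/h)^\alpha d_h(t)$$
tend to infinity. Choose $t_n,h_n$ at which this quotient is at least $Q_n/2$. Then $T_n=t_n/(2h_n)\to\infty$.

Take $t_n/2$ as the origin of time, $h_n$ as the unit of time, and $d_{h_n}(t_n)$ as the unit of length. Since $d_h$ is nonincreasing, the rescaled orbits satisfy
$$d_h(t)\le4h^\alpha\quad(t\ge0,\ h>0),\qquad d_1(t)\ge1\quad(0\le t\le T_n).\tag{8}$$
The function $t\mapsto\int_0^\infty e^{-h}d_h(t)\,dh$ is nonincreasing, with values in $[0,4]$. Divide $[0,T_n]$ into $\lfloor\sqrt{T_n}\rfloor$ equal intervals. On one of them this function decreases by at most $4/\lfloor\sqrt{T_n}\rfloor$. Move the origin of time to the midpoint of that interval, and translate in $X$ so that the orbit vanishes there. Call the resulting orbits $v_n$ and their operators $A_n$.

*Step 2: passage to the limit.* Let $\tilde X$ be an ultrapower of $X$ along a free ultrafilter on $\mathbb N$. It is uniformly convex. Let $\tilde A$ consist of the classes of the bounded sequences $(x_n,y_n)\in A_n$.

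By (4) and (8), the resolvent $(I+\lambda A_n)^{-1}$ moves $v_n(t)$ by at most $16\lambda^\alpha$. These resolvents therefore preserve bounded sequences. Hence $\tilde A$ is $m$-accretive and its resolvents act termwise. It satisfies (H), because the functions of $\theta$ occurring there are uniformly Lipschitz.

The same bound shows that the class $u(t)$ of $(v_n(t))$ lies in $\overline{D(\tilde A)}$ for every $t\in\mathbb R$. By (2) the semigroup of $\tilde A$ acts termwise on $D(\tilde A)$. By approximation, $u$ is an orbit on $\mathbb R$. It is nonconstant and satisfies $d_h(t)\le4h^\alpha$.

The equicontinuity in (8) allows us to pass to the limit in $\int e^{-h}d_h(t)\,dh$, so this integral is constant for $u$. Since $d_h(t)$ is continuous and nonincreasing in $t$, it is independent of $t$.

*Step 3: a linear inequality.* By Lemma 2(a), convex combinations of translates of $u$ are orbits. So is their limit $t\mapsto\int\varphi(s)u(t+s)\,ds$, for any probability density $\varphi\in C_c^\infty(\mathbb R)$. This orbit is smooth, and therefore
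$$\Big(\int\varphi u,\ \int\varphi'u\Big)\in\tilde A.\tag{9}$$

Give the complexification of $\tilde X$ the norm $\|z\|=\max_\theta\|\operatorname{Re}e^{i\theta}z\|$. Let $\psi\in C_c^\infty(\mathbb R;\mathbb C)$ have integral zero, and choose $\varphi$ and $\varepsilon>0$ with $\varphi\ge\varepsilon|\psi|$. Apply (9) to the densities $\varphi+\varepsilon\operatorname{Re}(e^{i\theta}\psi)$. This gives points $(\xi(\theta),y(\theta))\in\tilde A$, where $\xi$ is an ellipse.

With $g=\int\varphi'u$ we have $\xi=J^g_\lambda(\xi+\lambda(y-g))$. Hence (H) gives $\max\|\xi'\|\le M\max\|\lambda(y-g)+\xi'\|$, that is,
$$\Big\|\int\psi u\Big\|\le M\Big\|\int(\lambda\psi'+i\psi)u\Big\|\qquad(\lambda>0).\tag{10}$$
By density, (10) holds for all Schwartz functions $\psi$ with integral zero.

*Step 4: conclusion.* Let $\kappa=1/(2M\lambda)$, and let $\chi$ be a Schwartz function whose Fourier transform is supported in $[-\kappa,\kappa]$. The functions $\psi_t(s)=\chi(s-t)e^{-is/\lambda}$ have integral zero. Thus
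$$G(t)=\int\psi_tu=\int\psi_t(s)\,(u(s)-u(t))\,ds$$
is bounded, and its spectrum lies in $[-\kappa,\kappa]$. By (10) and Bernstein's inequality,
$$\sup\|G\|\le M\lambda\sup\|G'\|\le\tfrac12\sup\|G\|.$$
So $G=0$ for every such $\chi$.

It follows that, for each $x^*\in\tilde X^*$, the Fourier transform of the real function $\langle x^*,u\rangle$ vanishes near $\pm1/\lambda$ for every $\lambda>0$. This function is therefore a polynomial. It is $O(|t|^\alpha)$, so it is constant. Then $u$ is constant, a contradiction. ∎

### II.3 q-uniformly convex spaces

Part C cannot reach $\alpha=1$, since the limit might be a straight line. We must instead estimate how far an orbit deviates from uniform straight motion. To do so we fold the orbit into a closed curve by convex combinations with moving coefficients. The uniform part of the motion then becomes a constant forcing term, and (5) applies.

In this subsection $X$ is $q$-uniformly convex and (5) holds. For a continuous curve $u$ on $I=[t_0,t_1]$, put
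$$D(u,I)=\operatorname{diam}u(I),\qquad\beta(u,I)=\inf_{\ell\text{ affine}}\ \max_I\|u-\ell\|,$$
$$\delta(u,I)=\frac1{|I|}\int_0^{|I|}\delta_\tau\,d\tau,\qquad\text{where }\ \delta_\tau=d_\tau(t_0)-d_\tau(t_1-\tau).$$
For an orbit, $\delta_\tau\ge0$ is the total decrease of $d_\tau$ within $I$. We write $\nu I$ for the interval concentric with $I$ and $\nu$ times as long.

**Lemma 3.** *There are $\nu,\gamma\in(0,1)$ and $C$, depending only on $K$ and $X$, such that every orbit $u$ of any $S^g$ on a compact interval $I$ satisfies*
$$\beta(u,\nu I)\le\frac\nu2\,\beta(u,I)+C\,D(u,I)^{1-\gamma}\,\delta(u,I)^\gamma.\tag{11}$$

**Proof.** Let $L\ge3$ be an integer, to be chosen at the end. In this proof constants denoted by $C$ depend only on $K$, while $C_L$ and $\gamma$ may also depend on $L$ and $X$.

By rescaling we assume $g=0$ and $I=[-8L,8L]$. Write $D=D(u,I)$ and $\delta=\delta(u,I)$. Let $\ell$ be affine, and put $w=u-\ell$ and $b=\max_I\|w\|$.

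Fix an even smooth probability density $\varphi$ that is supported in $[-1,1]$ and positive on $(-1,1)$. Let $\rho$ be the convolution of $L^{-1}\varphi(t/L)$ with $(1-|t|)_+$. Then $\rho\ge0$ is supported in $[-L-1,L+1]$, and
$$\sum_{k\in\mathbb Z}\rho(t+k)=1,\qquad\sum_{k\in\mathbb Z}(t+k)\rho(t+k)=0,\qquad\rho(0)\ge\frac1{CL},\qquad|\rho^{(j)}|\le\frac C{L^{j+1}}\quad(j\le5).\tag{12}$$
The two identities hold for $(1-|t|)_+$ and are preserved by the convolution.

For $h\in[1,2]$ and $|s|\le2L$ define
$$Z(s,t)=\sum_k\rho(t+k-s)\,w(h(t+k)).$$
This function is smooth in $s$ and $1$-periodic in $t$. Let $n_j(s)$ be the diameter of the range of $t\mapsto\partial_s^jZ(s,t)$. By (12),
$$n_0\le2b,\qquad n_5\le CbL^{-5}.\tag{13}$$

*Step 1: folding the orbit.* The curves $u_k(t)=u(h(t+k))$, $|k|\le3L+2$, are orbits for the operator $hA$ on $[0,1]$. Their mutual distances are at most $D$, and they decrease by at most $\sum_{j=1}^{6L+4}\delta_{jh}$. Apply Lemma 2(b) with $p_k(t)=\rho(t+k-s)$. By (12),
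$$U(t)=Z(s,t)+\ell(hs),\qquad F(t)=-\partial_sZ(s,t)-h\ell'.$$
The error in that lemma is at most
$$E_h=C_LD^{1-\gamma}\Big(\sum_{j=1}^{6L+4}\delta_{jh}\Big)^\gamma,$$
and Hölder's inequality gives
$$\int_1^2E_h\,dh\le C_LD^{1-\gamma}\delta^\gamma.\tag{14}$$

Let $v$ solve $v'+hAv\ni F(0)$ with $v(0)=U(0)$. Since $\|F-F(0)\|\le n_1(s)$, we have $\|v-U\|\le n_1(s)+E_h$ on $[0,1]$. But $U(1)=U(0)$, so (5) gives $\|v(t)-v(0)\|\le K(n_1(s)+E_h)$. Consequently
$$n_0(s)\le2(K+1)\big(n_1(s)+E_h\big).\tag{15}$$

*Step 2: absorbing $n_1$.* Let $c_0,\dots,c_4$ be the numbers such that $Q'(0)=\sum c_jQ(j)$ for all polynomials $Q$ of degree at most $4$. Put $R=4(K+1)\sum|c_j|$. If $s$ and $s+4R$ lie in $[-2L,2L]$, Taylor's formula in $s$ gives
$$n_1(s)\le\frac1R\sum_j|c_j|\,n_0(s+jR)+C\sup n_5.$$
Together with (13) and (15), this yields
$$n_0(s)\le\tfrac12\max_{0\le j\le4}n_0(s+jR)+C(bL^{-5}+E_h).$$
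Starting from $|s|\le1$ we can iterate this $m=\lfloor L/(4R)\rfloor$ times. Since $n_0\le2b$ and $2^{-m}\le CL^{-5}$, we obtain
$$n_0(s)\le C(bL^{-5}+E_h)\qquad(|s|\le1).\tag{16}$$

*Step 3: averaging over $h$.* For $|t|\le1$ take $s=t/h$, and compare $Z(s,s)$ with the mean of $Z(s,\cdot)$ over a period. By (16),
$$\Big\|\sum_k\rho(k)\,w(t+kh)-\int\rho(\sigma)\,w(t+h\sigma)\,d\sigma\Big\|\le C(bL^{-5}+E_h).$$
Average this over $h$ with a fixed probability density $\chi\in C_c^\infty(1,2)$. Every term except $\rho(0)w(t)$ becomes smooth. More precisely, (14) gives
$$\|\rho(0)w(t)+W(t)\|\le CbL^{-5}+C_LD^{1-\gamma}\delta^\gamma,$$
where $W(t)=\int\Gamma(\sigma)w(t+\sigma)\,d\sigma$ and
$$\Gamma(\sigma)=\sum_{k\ne0}\frac{\rho(k)}{|k|}\chi\Big(\frac\sigma k\Big)-\int\frac{\chi(h)}h\,\rho\Big(\frac\sigma h\Big)dh.$$
By (12),
$$\|\Gamma''\|_{L^1}\le C\sum_{k\ne0}\rho(k)k^{-2}+\|\rho''\|_{L^1}\le C/L.$$
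Hence the second derivative of $W/\rho(0)$ is bounded by $Cb$. Replacing $W$ by its tangent at $0$, we get
$$\beta\big(u,[-L^{-2},L^{-2}]\big)\le CbL^{-4}+C_LD^{1-\gamma}\delta^\gamma.$$
This interval is $\nu I$ with $\nu=1/(8L^3)$. Choose $L\ge16C$ and take the infimum over $\ell$. ∎

We now iterate (11), as in Campanato's method. The error terms are summable because $\delta$ telescopes when it is integrated over the position of the interval.

**Lemma 4.** *Let $0<s\le\frac12$, and let $u$ be a mild solution of $u'+Au\ni f$ on $[0,1]$. Suppose that*
$$D(u,[0,1])\le1,\qquad\int_0^{1-h}\|f(t+h)-f(t)\|\,dt\le h^s\quad(0<h<1).$$
*Then there are $C$ and $\sigma>0$, depending only on $K$, $X$ and $s$, such that for $0<r\le\frac14$,*
$$\int_{3/8}^{5/8}\|u(t+r)-u(t)\|\,dt\le Cr,\tag{17}$$
$$\int_{3/8}^{5/8}\|u(t+r)-2u(t+\tfrac r2)+u(t)\|\,dt\le Cr^{1+\sigma}.\tag{18}$$

**Proof.** Let $\zeta(t)=(\frac14-|t-\frac12|)_+$. For $t\in[\frac14,\frac34]$ let $I_t=[t-r,t+r]$. Put
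$$V(r)=\frac1r\int\zeta^2D(u,I_t)\,dt,\qquad B(r)=\frac1r\int\zeta^2\beta(u,I_t)\,dt.$$

Let $g_t$ be the mean of $f$ on $I_t$, and let $e(t)=\int_{I_t}\|f-g_t\|$. The hypothesis on $f$ gives
$$\frac1r\int\zeta^2e\,dt\le Cr^s.\tag{19}$$
The orbit of $S^{g_t}$ that agrees with $u$ at time $t-r$ stays within $e(t)$ of $u$ on $I_t$. Applying Lemma 3 to this orbit, we find that $\delta(u,I_t)+4e\ge0$ and
$$\beta(u,\nu I_t)\le\frac\nu2\beta(u,I_t)+2e+C\big(D(u,I_t)+2e\big)^{1-\gamma}\big(\delta(u,I_t)+4e\big)^\gamma.\tag{20}$$

For $0\le\tau\le2r$ we have $\zeta^2(t)-\zeta^2(t-2r+\tau)\le4r\zeta(t)$. A change of variable therefore gives
$$\int\zeta^2(t)\big(d_\tau(t-r)-d_\tau(t+r-\tau)\big)\,dt\le4r\int\zeta(t)\,D(u,I_t)\,dt.$$
Average over $\tau$, and use the Cauchy–Schwarz inequality together with $D(u,I_t)\le1$. This yields
$$\frac1r\int\zeta^2\delta(u,I_t)\,dt\le4\big(rV(r)\big)^{1/2}.\tag{21}$$
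Now integrate (20) against $\zeta^2/(\nu r)$. By Hölder's inequality, (19) and (21),
$$B(\nu r)\le\tfrac12B(r)+C\big(1+V(r)\big)r^{\gamma s}.\tag{22}$$

On the other hand, comparison with affine functions gives $D(u,\nu I)\le\nu D(u,I)+4\beta(u,I)$. Hence
$$V(\nu r)\le V(r)+\frac4\nu B(r).$$
So $\Phi=1+V+\frac8\nu B$ satisfies $\Phi(\nu r)\le(1+Cr^{\gamma s})\Phi(r)$. Since $\Phi(\frac14)\le C$, the function $\Phi$ is bounded along $r_j=\nu^j/4$. Then (22) gives $B(r_j)\le Cr_j^\sigma$ for some $\sigma>0$.

Both $D(u,I)$ and $\beta(u,I)$ increase with $I$, so $V(r)\le C$ and $B(r)\le Cr^\sigma$ for all $r\le\frac14$. Since $\zeta\ge\frac18$ on $[\frac38,\frac58]$, these bounds imply (17) and (18). ∎

**Part D.** We may assume $g=0$ and $t=1$. If $\omega(1,x)=0$, then $0\in Ax$ by (4) and there is nothing to prove. Otherwise rescale so that $\omega(1,x)=1$.

Apply (17) to $u(t)=S(t)x$. Since $d_r$ is nonincreasing, the point $z=S(1)x$ satisfies $\|S(r)z-z\|\le Cr$ for small $r$. Letting $t\to0$ in (3), we see that $y_\lambda=(z-J_\lambda z)/\lambda$ has norm at most $C$ for all $\lambda$.

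The remaining step is known (cf. [16]). For $\mu<\lambda$ the resolvent identity gives $\|\lambda y_\lambda-\mu y_\mu\|\le(\lambda-\mu)\|y_\lambda\|$, whence $\|y_\lambda+y_\mu\|\ge2\|y_\lambda\|$. Thus $\|y_\lambda\|$ increases as $\lambda\downarrow0$, and by uniform convexity $y_\lambda$ converges to some $y$. Since $A$ is closed, $y\in Az$. Finally $\|y\|\le C\le3C\|x-J_1x\|$ by (4). This completes the proof of Theorem 1. ∎

**Proof of Theorem 2.** By Theorem 1, (5) holds, and we may assume $s\le\frac12$. After a rescaling, Lemma 4 applies on an interval centered at any given point of $(0,T)$.

Put $q_r(t)=(u(t+r)-u(t))/r$. Inequality (18) says that $\|q_r-q_{r/2}\|\le Cr^\sigma$ in $L^1(\frac38,\frac58;X)$. Hence $q_{2^{-k}}$ converges in that space, and $u\in W^{1,1}(\frac38,\frac58;X)$. The inclusion then holds almost everywhere. ∎

## §III. Some applications

Let $L^r=L^r(\Omega;\mathbb R^m)$ over a $\sigma$-finite measure space. Let $1\le p_0<\infty$ and $1\le p_1\le\infty$, let $p$ lie strictly between $p_0$ and $p_1$, and put $Y=L^{p_0}\cap L^{p_1}$. Suppose that $A\subset Y\times Y$ is accretive for the norms of $L^{p_0}$, $L^{p_1}$ and $L^p$, and that $R(I+\lambda A)=Y$ for all $\lambda>0$. Its closures $A_{p_0}$ in $L^{p_0}$ and $A_p$ in $L^p$ are then $m$-accretive.

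**Theorem 3.** *If $A_{p_0}$ satisfies* (E), *then $A_p$ satisfies* (S) *and the conclusion of Theorem 2.*

**Proof.** Fix $(x_0,g)\in A$, $\lambda>0$ and $0<h\le t$. On $D(A)$ the exponential formula converges in all three norms. We may therefore define $T:Y\to Y$ by
$$Tz=S^g(t+h)J^g_\lambda z-S^g(t)J^g_\lambda z.$$
With $\varepsilon=C(h/t)^\alpha$ we have
$$\|Tz\|_{p_0}\le\varepsilon\|z-x_0\|_{p_0},\qquad\|Tz-Tz'\|_{p_1}\le2\|z-z'\|_{p_1}.$$

Suppose $z\in Y$ and $z-x_0=a_0+a_1$ with $a_i\in L^{p_i}$. Then $a_0,a_1\in Y$, and
$$Tz=T(x_0+a_0)+\big(Tz-T(x_0+a_0)\big).$$
So Peetre's functional for the couple $(L^{p_0},L^{p_1})$ satisfies
$$\mathcal K(\tau,Tz)\le\varepsilon\,\mathcal K(2\tau/\varepsilon,\,z-x_0).$$
We have $L^p=(L^{p_0},L^{p_1})_{\theta,p}$ for some $\theta\in(0,1)$, with equivalent norms [4]. It follows that $\|Tz\|_p\le C\varepsilon^{1-\theta}\|z-x_0\|_p$.

Take $z\in D(A)$, let $\lambda\to0$, and pass to the closure. We obtain (E) for $A_p$ with exponent $\alpha(1-\theta)$. Theorems 1 and 2 now apply. ∎

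**Remarks.**

1) The linear prototype is Stein's theorem on the analyticity of interpolated semigroups [18]; see [11] for an approach through the behavior at $t=0$. The interpolation step above is Tartar's [19]. By itself it gives only a Hölder estimate, and Theorem 1 restores the exponent $1$.

2) For example, let $\varphi$ be convex and lower semicontinuous on $L^2$, with $0\in\partial\varphi(0)$. Suppose its resolvents are contractions for the $L^r$ distances for all $r$ from $2$ to some $p_1\ne2$. Then $A=\partial\varphi\cap(Y\times Y)$ satisfies the hypotheses with $p_0=2$, by [5]. This includes the completely accretive subdifferentials of [3] with $0\in\partial\varphi(0)$. Theorem 3 itself requires no potential, no homogeneity and no preservation of order.

The next result is a nonlinear form of the criterion of Neuberger [14] and Kato [12], by which a linear semigroup with $\limsup_{t\to0}\|I-S(t)\|<2$ is analytic.

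**Theorem 4.** *Let $X$ be $q$-uniformly convex. Suppose there is $k<2$ such that*
$$\|S^g(t)x-x\|\le k\|x-x_0\|$$
*for all $(x_0,g)\in A$, $x\in\overline{D(A)}$ and $t>0$. Then* (S) *holds.*

**Proof.** Suppose that (H) fails. The hypothesis is invariant under rescaling, so we are in the situation of Part B with $e\to0$.

By (6), the orbits starting from $x(0)$ and $x(\pi)$ equal $\pm\xi+o(1)$ on $[0,2\pi]$. Their distance is $2+o(1)$ at both ends of this interval. By Lemma 2(b), the midpoint $z$ of $x(0)$ and $x(\pi)$ satisfies $S(t)z=o(1)$ uniformly on $[0,2\pi]$. By (4), both $x_0=J_1z$ and $g=z-x_0\in Ax_0$ are $o(1)$. Therefore
$$\|S^g(\pi)x(0)-x(0)\|\to2,\qquad\|x(0)-x_0\|\to1,$$
which contradicts $k<2$. ∎

**Theorem 5.** *Let $X$ be finite dimensional and $q$-uniformly convex, and suppose that no two dimensional subspace of $X$ is isometrically Euclidean. Then every $m$-accretive operator on $X$ satisfies* (S), *with a constant depending only on $X$. This applies to $\ell_p^n$ when $1<p<\infty$ and $p$ is not an even integer.*

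**Proof.** In Part B, compare the orbits starting from $x(\theta)$ and $x(\theta+\pi)$. By (6),
$$\|\xi(\theta+t)\|\le\|\xi(\theta)\|+Ce^{1/3}\qquad(0\le t\le2\pi).$$
If $e$ could be arbitrarily small, compactness would give an ellipse centered at $0$ and contained in the unit sphere. Its span would be a Euclidean plane. Hence (H) holds with a constant depending only on $X$.

In $\ell_p^n$, such an ellipse would give an identity $\sum_jr_j^p|\sin(\theta-\theta_j)|^p=1$. Unless $p$ is an even integer, the left side fails to be $C^\infty$ at every $\theta_j$ with $r_j>0$. ∎

**Remark.** Euclidean planes also govern the qualitative dynamics of contractions in finite dimensional strictly convex spaces; see Lemmens–van Gaans [13].

Finally, Brezis [7, Theorem 10] proved that $S(t)$ is compact for all $t>0$ if and only if $J_1$ is compact and the orbits starting in any bounded set are equicontinuous at every $t_0>0$. Under (H) the second condition can be dropped.

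**Theorem 6.** *Let $X$ be uniformly convex and let $A$ satisfy* (H). *Then $S(t)$ is compact for all $t>0$ if and only if $(I+A)^{-1}$ is compact.*

**Proof.** Fix $(x_0,g)\in A$ and $0<\varepsilon<t_0/2$. Compare $S$ with $S^g$ from time $t_0-2\varepsilon$ on, and use (E). For $|t-t_0|\le\varepsilon$ we get
$$\|S(t)x-S(t_0)x\|\le6\varepsilon\|g\|+C\Big(\frac{|t-t_0|}\varepsilon\Big)^\alpha\big(\|x-x_0\|+t_0\|g\|\big).$$
This is the required equicontinuity. ∎
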